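# Beyond Rankings: What Choice Probabilities Reveal under Limited Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines every feature of the utility indices that can be read from each attainable choice probability vector when attention is limited and the error distribution is unknown. The attention structure is exogenous, known and connected, index differences are unrestricted, and errors are exchangeable with a density and full support. If the admissible distributions include a neighborhood of one i.i.d. law with a positive continuous density, the recoverable features are exactly the functions of a finite partition with linear boundaries. The partition is the same however small the neighborhood is. Its hyperplanes compare two indices, two index gaps, or two sums of indices. They always form a product of reflection arrangements of types $\mathsf A$, $\mathsf B$ and $\mathsf G_2$ and copies of one exceptional arrangement of seven planes. Under full attention to $J$ alternatives only the ranking is recoverable, which gives $J!$ open cells. Limited attention can reveal strictly more. For $J\ge4$ the largest possible number of open cells is $2^{J-1}(J-1)!$.

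**Keywords:** Multinomial choice; Consideration sets; Distribution-free recovery; Preference intensity; Reflection arrangements

## 1 Introduction

In the multinomial model of Manski (1975), an agent chooses the alternative with the largest utility $v_j+\varepsilon_j$, where $v_j=x_j\beta_j$. If the errors are conditionally i.i.d. with a density and full support, the choice probabilities satisfy
$$p_j\ge p_k\iff v_j\ge v_k. \tag{1}$$
Exchangeability can replace independence (Goeree, Holt and Palfrey, 2005; Fox, 2007). Komarova (2026) studies what remains of (1) when the agent considers only a random, unobserved menu. She finds balance conditions on the attention probabilities under which linear rules still recover rankings, and shows that opposite rankings can otherwise produce the same probabilities.

That analysis fixes the ranking as the object to be recovered. This paper leaves the object open. Given the attention probabilities, which features of the index vector can be recovered without knowing the error distribution?

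The answer need not be a part of the ranking. Suppose there are three alternatives and the agent considers each pair with probability $1/3$. Then (1) holds, but so does
$$p_2\ge\tfrac13\iff v_2-v_3\ge v_1-v_2. \tag{2}$$
Indeed, $3p_2-1=q(v_2-v_3)-q(v_1-v_2)$, where $q$ is the c.d.f. of an error difference. The probabilities therefore reveal whether the middle alternative is closer to the best or to the worst. No rule does this under full attention.

The paper has three main results. All assume a known, connected, exogenous attention structure, unrestricted index differences, and exchangeable errors with a density and full support. The admissible class must include a neighborhood of one i.i.d. law (Assumption 2). Recovery is required at every attainable probability vector.

First, there is a finite partition of the index space, with linear boundaries, such that a feature is recoverable exactly when it is constant on each cell (Theorem 1). No regularity is assumed of the feature or of the rule that recovers it. The partition does not depend on the admissible class. Arbitrarily small doubt about the logit density thus leaves the same features recoverable as exchangeability alone.

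Second, the hyperplanes of this partition can be listed (Theorem 2). Besides ties, there are two kinds, and both carry information about preference intensity.

Third, these hyperplanes have a rigid global geometry (Theorem 3). Manski's partition is the reflection arrangement of type $\mathsf A$. Every attention structure gives a product of reflection arrangements, apart from one exceptional factor that comes from four alternatives. This yields a sharp bound on the number of open cells.

The closest work is Komarova (2026). Her Theorems 4 and 5 characterize linear ranking rules for $J=3$ and two-coordinate linear ranking rules for $J\ge4$. Her Theorem 6 proves that condition (T) below suffices for a linear ranking rule, and she leaves the joint geometry of those rules to be worked out case by case. Theorem 3 determines that geometry for every connected structure. Khan, Komarova and Nekipelov (2026) call a matched partition of probabilities and indices *irreducible* when it cannot be refined. Theorem 1 computes the finest such partition for limited attention.

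The paper is also related to work on cardinal information in stochastic choice. That binary choice probabilities order utility differences is classical (Debreu, 1958). Here menus are unobserved, and that argument applies directly only when binary menus form a tree. Velez and Brown (2019) show that, even under full attention, particular probability vectors exclude particular orderings of index gaps. Such exclusions fall short of recovery at every probability vector. Accordingly, the cells below are not the sharp identified sets at a given vector.

Finally, the balanced subspaces used here resemble the invariant subspaces of coupled cell networks (Stewart, Golubitsky and Pivato, 2003; Neuberger, Sieben and Swift, 2019). Those papers study subspaces of a prescribed form, whereas linearity is a conclusion of Theorem 1.

Section 2 constructs the partition. Section 3 classifies its hyperplanes and their geometry. Section 4 concludes. Proofs are in the Appendix.

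## 2 The finest recoverable partition

### 2.1 Behavioral environment

Let $\mathcal J=\{1,\dots,J\}$, $J\ge2$. A menu $A\subseteq\mathcal J$ is considered with probability $\gamma_A$. Let $\mathcal A$ be the set of menus with $|A|\ge2$ and $\gamma_A>0$, called *active*. Singleton menus are allowed but play no role. Two alternatives are *neighbors* if they share an active menu, and $\Gamma$ is the resulting graph. A binary menu $\{i,j\}$ is written $ij$.

**ASSUMPTION 1.** The menu is nonempty and independent of covariates and errors. The agent chooses its member with the largest $v_j+\varepsilon_j$. The probabilities $\gamma_A$ are known, and $\Gamma$ is connected.

Let $\mathcal E$ be the class of exchangeable, absolutely continuous distributions with support $\mathbb R^J$. The conditional error distribution may vary freely with the covariates within an admissible class $\mathcal P$.

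**ASSUMPTION 2.** $\mathcal P\subseteq\mathcal E$. For some positive continuous density $f_0$ on $\mathbb R$ and some $\delta\in(0,1)$, $\mathcal P$ contains every i.i.d. law whose marginal density $f$ is continuous and satisfies $\sup|f/f_0-1|<\delta$.

The index vector ranges over $V=\mathbb R^J/\mathbb R\mathbf 1$. The dual space $V^*$ consists of the vectors whose coordinates sum to zero. Write $\Psi_F(v)$ for the choice probability vector under the error distribution $F$.

**DEFINITION 1.** A *feature* is any function $\phi$ on $V$. It is *recoverable* if, for all $v,w\in V$ and $F,F'\in\mathcal P$,
$$\Psi_F(v)=\Psi_{F'}(w)\ \Longrightarrow\ \phi(v)=\phi(w).$$

For $\phi(v)=\operatorname{sign}(v_j-v_k)$ this is ranking recovery at Komarova's *Behavioral environment* level.

### 2.2 Notation and preliminaries

Let $e_j$ be the $j$th unit vector and $u_A$ the uniform probability vector on $A$. Define
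$$\pi^*=\sum_{A}\gamma_Au_A,\qquad M=\sum_{A}\gamma_A\bigl(\operatorname{diag}(u_A)-u_Au_A^\top\bigr).$$
The vector $\pi^*$ is generated by total indifference. The matrix $M$ is the derivative of $\Psi_F$ at $0$ under logit errors. The number $c\cdot Mc$ is a weighted sum of the variances of $c$ within menus, so $M:V\to V^*$ is positive definite.

The *profile* of $i$ in $A$ is the multiset $m_v(A,i)=\{v_i-v_k:k\in A\setminus\{i\}\}$. By exchangeability, the probability of choosing $i$ from $A$ is a function $q_F$ of the profile. Hence
$$\Psi_F(v)-\pi^*=\sum_m q_F(m)z_m(v),\qquad z_m(v)=\sum_{\substack{A\in\mathcal A,\ i\in A\\ m_v(A,i)=m}}\gamma_A(e_i-u_A). \tag{3}$$
Let $T(v)\subseteq V^*$ be the span of the vectors $z_m(v)$.

A *congruence at $v$* is a bijection $\sigma:A\to B$ between active menus, possibly equal, whose *shift* $v_{\sigma(j)}-v_j$ is the same for all $j\in A$. Thus $m_v(A,i)=m_v(B,k)$ exactly when a congruence $A\to B$ sends $i$ to $k$. Let $L(v)$ be the set of $w\in V$ at which every congruence at $v$ is still a congruence. This is a linear subspace containing $v$, and only finitely many such subspaces occur.

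**DEFINITION 2.** A subspace $L$ is *balanced* if $L=L(v)$ for some $v$ with $\dim T(v)=\dim L(v)$. Let $L^\circ$ be $L$ with its proper balanced subspaces removed. A *cell* is a connected component of $L^\circ$ for some balanced $L$. A *wall* is a balanced hyperplane.

Cells depend only on the attention probabilities and can be found by finitely many rank computations.

### 2.3 General theorem

**THEOREM 1.** *Suppose Assumptions 1 and 2 hold.*

**A.** *The cells form a finite partition of $V$. A feature is recoverable if and only if it is constant on every cell.*

**B.** *For every $F\in\mathcal E$ and $v\in V$, the vector*
$$\hat v=M^{-1}\bigl(\Psi_F(v)-\pi^*\bigr)$$
*lies in the same cell as $v$.*

**C.** *The open cells are the regions cut out by the walls, with finitely many subspaces of codimension at least two removed.*

By Part B, one linear rule recovers everything that is recoverable: solve $M\hat v=p-\pi^*$ and evaluate the feature at $\hat v$.

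**COROLLARY 1.** *Under Assumptions 1 and 2 with $\gamma_{\mathcal J}=1$, a feature is recoverable if and only if it is a function of the ranking, including ties.*

**Remark 1.** Komarova (2026) also admits errors without full support. Suppose $F$ is only exchangeable and absolutely continuous. Adding small independent Gaussian noise and passing to the limit in Part B shows that $\hat v$ lies in the closure of the cell of $v$. So if $\hat v$ is strictly on one side of a wall, $v$ is strictly on that side too.

## 3 Geometric structure of the partition

### 3.1 Walls: Ties, gaps and squares

To *delete* a menu is to remove it from $\mathcal A$. Connectivity then refers to the remaining menus. A *bridge* is an active binary menu whose deletion disconnects the alternatives.

**THEOREM 2.** *Suppose Assumptions 1 and 2 hold, and let $0\ne\ell\in V^*$.*

**A.** *If $\{\ell\cdot v=0\}$ is a wall and $c=M^{-1}\ell$, then*
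$$\operatorname{sign}(\ell\cdot v)=\operatorname{sign}\bigl(c\cdot(\Psi_F(v)-\pi^*)\bigr)\quad\text{for all }v\in V,\ F\in\mathcal E. \tag{4}$$
*If it is not a wall, two distributions in $\mathcal P$ imply opposite strict signs of $\ell\cdot v$ on a nonempty open set of probability vectors.*

**B.** *Up to relabeling, the walls are exactly the following.*

**(T) Ties.** *The hyperplane $v_1=v_2$, provided some $c$ with $c_1=1$, $c_2=-1$ satisfies, for every nonempty $S\subseteq\mathcal J\setminus\{1,2\}$:*

- *(i) $c$ is constant on $S$ if $\gamma_S>0$;*
- *(ii) $(\gamma_{S\cup\{1\}}+\gamma_{S\cup\{2\}})\,c_k=\gamma_{S\cup\{1\}}-\gamma_{S\cup\{2\}}$ for all $k\in S$;*
- *(iii) $c=0$ on $S$ if $\gamma_{S\cup\{1,2\}}>0$.*

**(G) Gaps.** *The hyperplane $v_i-v_j=v_k-v_h$, where $ij$ and $kh$ are distinct active menus, provided either*

- *(a) both are bridges; or*
- *(b) $\gamma_{ij}=\gamma_{kh}$, and deleting both leaves two components, one containing $i,h$ and the other $j,k$.*

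**(S) Squares.** *The hyperplane $v_1+v_2=v_3+v_4$, provided $13,14,23,24$ are active and, after they are deleted:*

- *no path joins $\{1,2\}$ to $\{3,4\}$;*
- *$\gamma_{13}\gamma_{14}=\gamma_{23}\gamma_{24}$ if $1$ and $2$ are still connected;*
- *$\gamma_{13}\gamma_{23}=\gamma_{14}\gamma_{24}$ if $3$ and $4$ are still connected.*

Conditions (i)–(iii) are those of Komarova (2026, Theorem 6). In (G) the two menus may overlap, as they do in (2).

Every wall gives a binary quantile model in the sense of Manski (1988). Shift and scale $c$ into $[0,1]^J$, and let $Z=1$ with probability $c_j$ when $j$ is chosen. By (4), $P(Z=1\mid x)$ exceeds the fixed threshold $c\cdot\pi^*$ exactly when $\ell\cdot v>0$.

**EXAMPLE 1.** Let $J=4$ and let the active menus be $13,14,23,24$, with arbitrary probabilities. Komarova (2026, Example 3) compares $v_1$ with $v_2$ in this structure, and by symmetry one can compare $v_3$ with $v_4$. Condition (S) gives a third comparison. Put
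$$\lambda=\frac{\gamma_{24}}{\gamma_{13}+\gamma_{24}},\qquad \mu=\frac{\gamma_{23}}{\gamma_{14}+\gamma_{23}},\qquad (c_1,c_2,c_3,c_4)=(0,\,1-\lambda-\mu,\,-\lambda,\,-\mu). \tag{5}$$
With $q$ the c.d.f. of an error difference,
$$c\cdot(p-\pi^*)=\gamma_{13}\lambda\,[q(v_1-v_3)-q(v_4-v_2)]+\gamma_{14}\mu\,[q(v_1-v_4)-q(v_3-v_2)].$$
Both brackets have the sign of $v_1+v_2-v_3-v_4$. Yet no two alternatives that share a menu have a recoverable ranking. ∎

### 3.2 Classification of wall arrangements

Consider the following arrangements in coordinates $\xi_1,\dots,\xi_n$. The number $n$ is the *rank*.

| Type | Rank | Hyperplanes ($i\ne j$) | Regions |
|---|---|---|---|
| $\mathsf A_n$ | $n$ | $\xi_i=0,\ \xi_i=\xi_j$ | $(n+1)!$ |
| $\mathsf B_n$ | $n$ | $\xi_i=0,\ \xi_i=\pm\xi_j$ | $2^nn!$ |
| $\mathsf G_2$ | $2$ | $\xi_i=0,\ \xi_i=\pm\xi_j,\ \xi_i=-2\xi_j$ | $12$ |
| $\mathsf N$ | $3$ | $\xi_1=0,\ \xi_i=\pm\xi_j$ | $32$ |

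The first three are the mirror arrangements of finite reflection groups (Humphreys, 1990). The last is not. It is the non-Fano arrangement, $\mathcal A(7,1)$ in Grünbaum (2009). The planes $\xi_i=\pm\xi_j$ cut out 24 regions, and $\xi_1=0$ divides eight of them.

The walls form a *product* of such arrangements if they split into groups, each of a listed type in its own coordinates, with all the coordinates together being linearly independent functions on $V$. Region counts then multiply.

**THEOREM 3.** *Suppose Assumption 1 holds.*

**A.** *The walls form a possibly empty product of arrangements of types $\mathsf A_n$, $\mathsf B_n$, $\mathsf G_2$ and $\mathsf N$.*

**B.** *Every nonempty finite product of these types is the wall arrangement of some connected attention structure.*

Unequal attention probabilities generally destroy the symmetries of the model, so this geometry cannot be read from a symmetry group. The proof identifies each factor from the menus. The theorem concerns walls and open cells. Lower-dimensional cells are given by Definition 2 and are not classified further here.

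**EXAMPLE 2.** Let $J=4$, $\gamma_{12}=1/13$ and $\gamma_{34}=4/13$, and give the other four binary menus probability $2/13$ each. The indices are ranked in the same order as $(p_j-\pi_j^*)/r_j$, where $r=(1,1,2,2)$. In addition, $v_1+v_2>v_3+v_4$ exactly when $p_1+p_2>5/13$. There are no other walls, and these seven form $\mathsf N$. ∎

**EXAMPLE 3.** Let $J\ge5$ and let equally likely binary menus form one cycle through all alternatives. No pairwise ranking is recoverable, but the ordering of the $J$ signed gaps around the cycle is. The arrangement is $\mathsf A_{J-1}$, with as many open cells as Manski's partition. ∎

### 3.3 How much can limited attention reveal?

**COROLLARY 2.** *Suppose Assumptions 1 and 2 hold.*

**A.** *For $J\ge4$ there are at most $2^{J-1}(J-1)!$ open cells. Equality holds exactly when all active menus are binary and either they form a tree, or $J=4$ and they are equally likely and form a cycle or the complete graph. For $J=3$ the maximum is $12$.*

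**B.** *For $J\ge3$, the complete ranking is recoverable together with the side of at least one further wall exactly when all active menus are binary and form one of the following:*

- *a star;*
- *a triangle with at least two equal probabilities;*
- *the complete graph on four alternatives with, after relabeling, $\gamma_{13}=\gamma_{14}=\gamma_{23}=\gamma_{24}=\sqrt{\gamma_{12}\gamma_{34}}$.*

By Corollary 1, each structure in Part B makes strictly more features recoverable than full attention does.

## 4 Conclusion

Under known, connected, exogenous attention and the distributional assumptions above, the information that choice probabilities always carry is finite and has linear boundaries. Rankings are one instance of it. Limited attention can remove ranking information, and it can add comparisons of gaps and sums. The resulting walls are built from three families of reflection arrangements and a single exception.

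# Appendix

## A Proofs for Section 2

Let $\Omega$ be the relative interior of the polytope $\sum_A\gamma_A\operatorname{conv}\{e_j:j\in A\}$. By connectivity it is open in $\pi^*+V^*$. The first lemma is standard; compare Komarova (2026, Theorem 7) and Norets and Takahashi (2013).

**Lemma 1.** *For $F\in\mathcal E$, the map $\Psi_F$ is a homeomorphism from $V$ onto $\Omega$, and*
$$(v-w)\cdot\bigl(\Psi_F(v)-\Psi_F(w)\bigr)>0\quad\text{for }v\ne w. \tag{A.1}$$

**Proof.** Put $d=v-w$, and fix the menu and the errors. If $j$ is chosen at $v$ and $k$ at $w$, adding the two optimality inequalities gives $d_j\ge d_k$. Some active menu contains $j,k$ with $d_j>d_k$, and these two choices are made on a nonempty open set of errors. This proves (A.1).

The map is therefore injective, and it is continuous because $F$ has a density. By invariance of domain it is a homeomorphism onto an open subset of $\Omega$. For $p\in\Omega$, the convex function
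$$W(v)=\sum_A\gamma_A\,E\Bigl[\max_{j\in A}(v_j+\varepsilon_j)-\max_{j\in A}\varepsilon_j\Bigr]-p\cdot v$$
on $V$ has gradient $\Psi_F(v)-p$. For $v\neq0$ we have $W(tv)/t\to\sum_A\gamma_A\max_{j\in A}v_j-p\cdot v>0$ as $t\to\infty$. So $W$ has a minimizer, where $\Psi_F=p$. ∎

**Lemma 2.** *For each $v$, the set $\{\Psi_F(v):F\in\mathcal P\}$ has nonempty interior in $\pi^*+T(v)$.*

**Proof.** The set lies in $\pi^*+T(v)$ by (3). Let $n=\dim T(v)$, which we may take to be positive, and let $D=\{v_i-v_j:i,j\in\mathcal J\}$. Consider i.i.d. errors with marginal c.d.f. $G$ and continuous density $g$. Let $Y_A$ be the choice from $A$, and put
$$\varphi(t)=\sum_{A\in\mathcal A}\gamma_A\sum_{i\in A}E[e_{Y_A}\mid\varepsilon_i=t].$$
For $j\in A\setminus\{i\}$,
$$P(Y_A=j\mid\varepsilon_i=t)=\int_t^\infty g(r+v_i-v_j)\prod_{k\in A\setminus\{i,j\}}G(r+v_i-v_k)\,dr.$$
Hence $\varphi'(t)=\Phi(y,s)$ at $y_d=G(t+d)$ and $s_d=g(t+d)$, $d\in D$, where $\Phi$ is the polynomial map
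$$\Phi(y,s)=\sum_{A\in\mathcal A}\gamma_A\sum_{\substack{i,j\in A\\ i\ne j}}(e_i-e_j)\,s_{v_i-v_j}\prod_{k\in A\setminus\{i,j\}}y_{v_i-v_k}.$$
Since $\sum_{j\in A}(e_i-e_j)=|A|(e_i-u_A)$,
$$\Phi(y,y)=\sum_m(|m|+1)\,z_m(v)\prod_{d\in m}y_d .$$
Distinct profiles give distinct monomials. A linear functional that annihilates $\Phi$ on a nonempty open set annihilates it everywhere, and so annihilates every $z_m(v)$. Thus the span of the values of $\Phi$ on any nonempty open set contains $T(v)$.

Choose $t_1,\dots,t_n$ with the sets $t_a+D$ disjoint, and start from the c.d.f. of $f_0$. Adding a small smooth function with compact support moves the numbers $G(t_a+d)$ and $g(t_a+d)$ independently over open intervals, while keeping $\sup|g/f_0-1|<\delta$. Choosing these numbers for $a=1,\dots,n$ in turn, we can make $\varphi'(t_1),\dots,\varphi'(t_n)$ linearly independent. Fix such a $G$.

Let $b_a\ge0$ be smooth with integral one and support close to $t_a$. Then $G_\theta=G+\sum_a\theta_ab_a$ is admissible for small $\theta$. The resulting choice probability vector is a polynomial in $\theta$ with values in $\pi^*+T(v)$. Its partial derivatives at zero are
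$$\int\varphi\,b_a'=-\int\varphi'\,b_a .$$
They are linearly independent when the supports are small enough. The inverse function theorem completes the proof. ∎

**Proof of Theorem 1.**

*Step 1: A balanced subspace has the same image under every $F\in\mathcal E$.* If $w\in L(v)$, profiles that agree at $v$ also agree at $w$. Each $z_m(w)$ is therefore a sum of vectors $z_{m'}(v)$, so $T(w)\subseteq T(v)$. By (3), $\Psi_F$ embeds $L(v)$ in $\pi^*+T(v)$, and hence
$$\dim L(v)\le\dim T(v). \tag{A.2}$$

Suppose equality holds, and put $L=L(v)$. The image $\Psi_F(L)$ is open in the convex set $\Omega\cap(\pi^*+T(v))$ by invariance of domain, and closed in it by Lemma 1. So it is the whole set. Differentiating the logit map at $0$ gives $ML\subseteq T(v)$, with equality by dimension. Thus
$$T(v)=ML,\qquad \Psi_F(L)=\Omega\cap(\pi^*+ML)\quad\text{for all }F\in\mathcal E. \tag{A.3}$$

*Step 2: The linear rule preserves cells.* By (A.3), any $v$ lies in the same balanced subspaces as its $\hat v$. So $v\in L^\circ$ implies $\hat v\in L^\circ$.

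Removing finitely many subspaces of codimension at least two does not disconnect an open convex set. The components of $L^\circ$ are therefore finite in number, and are determined by the sides of the balanced subspaces $L'$ of codimension one in $L$.

Given such an $L'$, choose $0\ne c\in L$ with $c\perp ML'$. Write $v=w+tc$ with $w\in L'$ and $t\ne0$. Then $c\cdot(\Psi_F(w)-\pi^*)=0$ by (A.3), so
$$t\,c\cdot M\hat v=(v-w)\cdot(\Psi_F(v)-\Psi_F(w))>0,\qquad t\,c\cdot Mv=t^2\,c\cdot Mc>0.$$
Hence $v$ and $\hat v$ are on the same side of every $L'$, and lie in the same component of $L^\circ$.

*Step 3: Orbits.* Let $\mathcal G$ be the group of homeomorphisms of $V$ generated by the maps $\Psi_{F'}^{-1}\Psi_F$, $F,F'\in\mathcal P$. A feature is recoverable exactly when it is constant on the orbits of $\mathcal G$. By Steps 1 and 2, $\mathcal G$ preserves every balanced subspace and every cell.

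We show that each orbit $O$ is a relatively open subset of a balanced subspace. The maximal-dimension device is familiar from control theory (Krener, 1974). Choose $v\in O$ to maximize $\dim L(v)$, and fix $F_0\in\mathcal P$. By Lemma 2, $O$ contains $\Psi_{F_0}^{-1}(U)$ for an open ball $U$ in $\pi^*+T(v)$.

This set is covered by the finitely many closed sets $L(w)$, $w\in O$. One of them therefore contains the image of a smaller ball, which gives
$$\dim T(v)\le\dim L(w)\le\dim L(v).$$
By (A.2), $L=L(v)$ is balanced. Hence $O\subseteq L$, and $\Psi_{F_0}^{-1}(U)$ is open in $L$ by (A.3). Since $\mathcal G$ acts transitively on $O$ by homeomorphisms of $L$, all of $O$ is open in $L$.

*Step 4: Cells are orbits.* An orbit contained in $L^\circ$ is open in some balanced subspace. That subspace lies in $L$ and meets $L^\circ$, so it equals $L$. A component of $L^\circ$ is thus a disjoint union of relatively open orbits. Being connected, it is one orbit. Conversely, an orbit that is open in $L$ meets the dense subset $L^\circ$, and so is a cell. This proves Part A, and Step 2 gives Part B.

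For generic $v$ the only congruences are identities, so $L(v)=V$. By (A.2), $V$ is balanced. The description of components in Step 2 now gives Part C. ∎

**Proof of Corollary 1.** The congruences at $v$ are the permutations that preserve $v$, so $L(v)$ consists of the vectors having all the ties of $v$. The $z_m(v)$ are the centered indicators of the level sets of $v$. If there are $n$ level sets, both $L(v)$ and $T(v)$ have dimension $n-1$. Every $L(v)$ is therefore balanced, and the cells are the weak orders. ∎

## B Proofs for Section 3

Let $H=\{\ell\cdot v=0\}$. Call $v\in H$ *generic* if each equation $v_i-v_j=v_k-v_h$ that holds at $v$ holds throughout $H$. A *score* of a wall $H$ is a nonzero multiple of $M^{-1}\ell$. Any score $c$ has $\ell\cdot c\neq0$.

**Lemma 3.** *Let $v\in H$ be generic and $0\ne c\in V$. Then $H$ is a wall with score $c$ if and only if $c\cdot z_m(v)=0$ for all $m$.*

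**Proof.** If $H=L(v_0)$ is balanced, then $T(v)\subseteq T(v_0)=MH$, which is orthogonal to any score. Conversely, let $c\perp T(v)$. Genericity gives $H\subseteq L(v)$, so (A.2) yields $J-2\le\dim L(v)\le\dim T(v)\le J-2$. Thus $H=L(v)$ is balanced, and $c\perp MH$ by (A.3). ∎

A menu on which $c$ is constant contributes nothing to these equations. If an active menu takes part in no congruence except its identity, the equations force $c$ to be constant on it.

**Proof of Theorem 2.**

**A.** A wall is a union of cells, and cells are connected. So $\ell\cdot v$ has constant sign on each cell, and (4) follows from Theorem 1B.

If $H$ is not a wall, some open cell meets both sides of $H$. Then $\ell\cdot v>0>\ell\cdot g(v)$ for some $v$ and some $g\in\mathcal G$. Write $g$ as a product of generators, and perturb $v$ so that no intermediate point lies in $H$. One generator $\Psi_{F'}^{-1}\Psi_F$ then reverses the strict sign at a point, and hence on an open set.

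**B.** A wall is defined by an equation $v_i-v_j=v_k-v_h$. Up to scaling and relabeling, $\ell$ is therefore one of
$$e_1-e_2,\qquad e_1+e_3-2e_2,\qquad e_1+e_2-e_3-e_4.$$

We first list the congruences $\sigma:A\to B$ at a generic $v\in H$. If the shift is zero, $\sigma$ moves only tied alternatives. If it is nonzero, then for all distinct $j,h\in A$ the vector $e_{\sigma(j)}+e_h-e_j-e_{\sigma(h)}$ has at least three nonzero coordinates and is proportional to $\ell$. This is impossible for the first form of $\ell$. For the second it forces $jh\in\{12,23\}$, and for the third $jh\in\{13,14,23,24\}$. These pairs contain no triangle, so $A$ is binary.

*First form.* The congruences other than identities are restrictions of the transposition of $1$ and $2$. For nonempty $S\subseteq\mathcal J\setminus\{1,2\}$, Lemma 3 imposes the following.

- If $S$ is active, $c$ is constant on $S$.
- If $S\cup\{1,2\}$ is active, then $(c_1+c_2)/2$ and each $c_k$, $k\in S$, equal the mean of $c$ on that menu. Equivalently, $2c_k=c_1+c_2$ on $S$.
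- Let $a,b$ be the probabilities of $S\cup\{1\}$ and $S\cup\{2\}$, and let $\bar c,\bar c'$ be the means of $c$ on these menus. Then $ac_1+bc_2$ and each $(a+b)c_k$, $k\in S$, equal $a\bar c+b\bar c'$. Equivalently, $(a+b)c_k=ac_1+bc_2$ on $S$.

The menu $12$ imposes nothing. A score has $c_1\ne c_2$, and normalizing to $c_1=1$, $c_2=-1$ gives exactly (T).

*Second and third forms.* The menus that can be congruent come in matched pairs. The second form has the pair $\{12,23\}$, and the third has $\{13,24\}$ and $\{14,23\}$. Lemma 3 says that $c$ is constant on every other active menu, and that each matched pair, oriented so that $v_i-v_j=v_k-v_h$, satisfies
$$\gamma_{ij}(c_i-c_j)+\gamma_{kh}(c_k-c_h)=0. \tag{B.1}$$
So if $c$ varies on one active member of a pair, the other member is active and $c$ varies on it too. By connectivity this happens for at least one pair.

Suppose it happens for exactly one. Deleting that pair leaves two or three components, and $c$ is constant on each. Three components means that both menus are bridges. With two components, both menus join them, and (B.1) gives the orientation and the equal probabilities in (G)(b).

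Conversely, under (G)(a) choose $c_i-c_j=1/\gamma_{ij}$ and $c_k-c_h=-1/\gamma_{kh}$, with $c$ constant on the components. Under (G)(b) let $c$ be the indicator of one component. In both cases the contributions of the two menus to Lemma 3 cancel, and all other contributions vanish.

Suppose $c$ varies on both pairs. With $\ell\cdot c=1$ and $c_1=0$, the two equations (B.1) have the unique solution (5). There $c_1$ and $c_2$ both exceed $c_3$ and $c_4$. Also,
$$c_1=c_2\iff\gamma_{13}\gamma_{14}=\gamma_{23}\gamma_{24},\qquad c_3=c_4\iff\gamma_{13}\gamma_{23}=\gamma_{14}\gamma_{24}.$$
Hence (5) extends to a vector that is constant on all other active menus exactly when (S) holds. ∎

**Proof of Theorem 3.**

*Step 1: Reduction to blocks.* A *block* is a maximal connected subgraph of $\Gamma$ with no cut vertex of its own. Each active menu lies in one block, and the blocks with two alternatives are the bridges. We have $V^*=\bigoplus_QV_Q^*$, where $V_Q^*$ consists of the zero-sum vectors supported on the block $Q$. The component of $Mc$ in $V_Q^*$ vanishes exactly when $c$ is constant on $Q$.

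If $\ell\in V_Q^*$, then $M^{-1}\ell$ is constant on every other block. By Lemma 3, $\ell$ defines a wall exactly when it defines one for $Q$ alone.

Suppose instead that a wall has $\ell$ with nonzero components in several blocks, and let $Q$ be one of them. Its score varies on some active menu $A$ of $Q$. At a generic point, all congruences within a block are identities, so $A$ is congruent to a menu in another block. By the list in the previous proof, distinct congruent menus with three or more members share two alternatives and lie in one block. So $A=ij$ is binary, and the component of $\ell$ in $Q$ is a multiple of $e_i-e_j$. This determines $A$. The score thus varies on only one menu of $Q$, which must be a bridge.

Such a wall therefore equates the gaps across two bridges, up to sign. By (G)(a) all these hyperplanes are walls. By (T), with $c=\pm1$ on the two sides, so is the tie across each bridge. Hence $n$ bridges together contribute one factor $\mathsf B_n$.

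It remains to treat a single block with at least three alternatives.

*Step 2: Two facts about a block.*

**(F1)** *If $v_1=v_2$ is a wall, exchanging $1$ and $2$ preserves $\mathcal A$.* Otherwise, say, $\gamma_{S\cup\{1\}}>0=\gamma_{S\cup\{2\}}$, and the set $R=\{k\ne1:c_k=1\}$ is nonempty. By (ii) and (iii), an active menu meeting $R$ does not contain $2$. By (i) and (ii), it lies in $R\cup\{1\}$. So $1$ would be a cut vertex.

**(F2)** *If deleting the menus of a square wall separates $1$ from $2$, then $1$ and $2$ belong to no other active menu.* Otherwise one of them would be a cut vertex.

Call a square *proper* if both its pairs stay connected. A *cut wall* is a wall of kind (G)(b) or a proper square. Its menus are the only active menus crossing between two connected sides, and the indicator of a side is a score.

*Step 3: Three exceptional blocks.* In each of them all active menus are binary.

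*The triangle.* All three ties are walls, and $v_1+v_3=2v_2$ is a wall exactly when $\gamma_{12}=\gamma_{23}$. Take $\xi_1=v_1-v_2$ and $\xi_2=v_2-v_3$. The arrangement is $\mathsf A_2$ if the probabilities are distinct, $\mathsf B_2$ if exactly two agree, and $\mathsf G_2$ if all agree.

*The four-cycle.* Let $d_1,\dots,d_4$ be the signed gaps around the cycle, which sum to zero. The two ties between opposite alternatives and the square are always walls. They are the three planes $d_r+d_s=0$. By (F1) there are no other ties. The plane $d_r=d_s$ is a wall exactly when the two menus are equally likely.

This description is symmetric in the four gaps. With $\xi_r=d_r+d_4$ for $r\le3$, the first three walls are $\xi_r=0$. The planes $d_1=d_2$ and $d_3=d_4$ become $\xi_1=\xi_2$ and $\xi_1=-\xi_2$, and similarly for the others. This gives:

| Equal probabilities | none | one pair | two pairs | three | four |
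|---|---|---|---|---|---|
| Arrangement | $\mathsf A_1^3$ | $\mathsf A_2\times\mathsf A_1$ | $\mathsf B_2\times\mathsf A_1$ | $\mathsf A_3$ | $\mathsf B_3$ |

*The complete graph on four alternatives.* There are no gap walls. Put
$$\xi_1=v_1+v_2-v_3-v_4,\quad \xi_2=v_1+v_3-v_2-v_4,\quad \xi_3=v_1+v_4-v_2-v_3,$$
$$P_1=\gamma_{12}\gamma_{34},\quad P_2=\gamma_{13}\gamma_{24},\quad P_3=\gamma_{14}\gamma_{23}.$$
The ties are the planes $\xi_r=\pm\xi_s$. By (T), each is a wall exactly when $P_r=P_s$. By (S), $\xi_1=0$ is a wall exactly when $\gamma_{13}=\gamma_{24}$ and $\gamma_{14}=\gamma_{23}$, and similarly for $\xi_2$ and $\xi_3$. The number of square walls is therefore $0$, $1$ or $3$.

If all $P_r$ agree, the arrangement is accordingly $\mathsf A_3$, $\mathsf N$ or $\mathsf B_3$. If only $P_2=P_3$, the walls in $(\xi_2,\xi_3)$ form $\mathsf A_1^2$, $\mathsf A_2$ or $\mathsf B_2$, and $\xi_1=0$ may add a factor $\mathsf A_1$. If the $P_r$ are distinct, only factors $\mathsf A_1$ occur.

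From now on the block is none of these three. We divide its walls into families, identify each family, and show that different families are orthogonal for the inner product $\ell\cdot M^{-1}\ell'$. Their spans are then linearly independent, which proves Part A. Two walls are orthogonal exactly when the normal $\ell$ of either one annihilates a score of the other.

*Step 4: Bundles.* Let $\mathcal B_{ab}$ be the set of alternatives $i$ whose active menus are exactly $ia$ and $ib$. Call it a *bundle* if it has at least two members. For distinct $i,j$ in a bundle, $a$ and $b$ are connected by menus avoiding $i$ and $j$. Otherwise, since neither $a$ nor $b$ is a cut vertex, the block would be a four-cycle.

For $i$ in the bundle put $\xi_i=v_i-(v_a+v_b)/2$ and $\rho_i=\gamma_{ia}/\gamma_{ib}$. We list the walls whose equation involves $v_i$.

- *A tie $v_i=v_k$.* By (F1), $k\notin\{a,b\}$, because $jk$ would be active and $ji$ is not. Then (F1) gives $k\in\mathcal B_{ab}$. By (i) the score is constant off $\{i,k\}$, and (ii) holds exactly when $\rho_i=\rho_k$. The wall is $\xi_i=\xi_k$.
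- *A gap.* Three paths with no common menu join $a$ to $b$, so $a$ and $b$ lie on the same side. The two menus are then $ia$ and $ib$. The wall is $\xi_i=0$, with score $e_i$, and it occurs exactly when $\rho_i=1$.
- *A square.* Its pairs are $\{i,k\}$ and $\{a,b\}$, and (F2) gives $k\in\mathcal B_{ab}$. The wall is $\xi_i=-\xi_k$. By (S) it occurs exactly when $\rho_i\rho_k=1$, and its score is constant off $\{i,k\}$.

These walls form the family of the bundle. Replace $\xi_i$ by $-\xi_i$ whenever $\rho_i<1$. The members with $\rho_i=1$ then give a factor of type $\mathsf B$. Those sharing any other value of $\max(\rho_i,1/\rho_i)$ give a factor of type $\mathsf A$.

Every score in the family is constant off the bundle, and no other wall involves a member of the bundle. So the family is orthogonal to all other walls. By (F2), the remaining walls are ties and cut walls.

*Step 5: Ties.* We show that if $v_1=v_2$ and $v_2=v_3$ are walls, so is $v_1=v_3$. By (F1), $\mathcal A$ is invariant under permutations of $\{1,2,3\}$. Every other neighbor of $1$ or $2$ is thus a neighbor of $3$, so $\Gamma-\{1,2\}$ is connected. By (T), the score of $v_1=v_2$ is constant on $A\setminus\{1,2\}$ for each active $A$. It is therefore constant off $\{1,2\}$.

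The same applies to $v_2=v_3$. By (ii) and (F1), there are $r_1,r_2,r_3>0$ such that
$$\gamma_{S\cup\{i\}}/r_i=\gamma_{S\cup\{j\}}/r_j\quad\text{for all nonempty }S\text{ avoiding }i,j, \tag{B.2}$$
for $(i,j)=(1,2)$ and $(2,3)$.

Suppose an active menu with at least three members contains two of $1,2,3$. Then symmetry and (iii) give $r_1=r_2=r_3$. By (B.2) the probabilities of active menus are invariant under permutations of $\{1,2,3\}$, and $e_1-e_3$ satisfies (T).

Otherwise (iii) is vacuous for the pair $(1,3)$, and we check (B.2) for that pair. It is immediate if $2\notin S$. Both sides vanish if $S\supsetneq\{2\}$. For $S=\{2\}$,
$$\gamma_{12}/r_1=r_2\gamma_{13}/(r_1r_3)=\gamma_{23}/r_3 .$$
So (T) holds with $c_k=(r_1-r_3)/(r_1+r_3)$ for $k\ne1,3$.

The alternatives outside bundles thus split into classes whose internal ties are exactly the remaining tie walls. A class of size $n$ gives a family $\mathsf A_{n-1}$.

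For orthogonality, take tie walls $v_1=v_2$ and $v_3=v_4$ on disjoint pairs, and let $c$ be a score of the first. If $3$ has a neighbor $k\notin\{1,2\}$, then $k=4$ or, by (F1), $k$ is also a neighbor of $4$. In both cases $c_3=c_k=c_4$, and the walls are orthogonal. By symmetry, orthogonality could fail only if all neighbors of $3,4$ lay in $\{1,2\}$ and all neighbors of $1,2$ lay in $\{3,4\}$. That is the four-cycle.

*Step 6: Cut walls.* Call two menus *related* if they satisfy (G)(b). Once $ij$ is deleted, each menu related to $ij$ is a bridge separating $i$ from $j$. Hence $ij$ and the menus related to it, $n$ in all, join $n$ connected pieces in a ring. They are equally likely, so any two of them are related.

Their walls are $d_r=d_s$, where $d_1,\dots,d_n$ are the gaps oriented around the ring. Shifting the indices on each piece by a constant changes $(d_1,\dots,d_n)$ by an arbitrary zero-sum vector. The functions $d_r-d_n$, $r<n$, are therefore independent, and the family is $\mathsf A_{n-1}$.

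Gap walls in different families share no menu. The score of one is then constant on both menus of the other, so they are orthogonal.

Each proper square is a family $\mathsf A_1$ by itself. Suppose $v_1+v_2=v_3+v_4$ is a proper square that is not orthogonal to another cut wall. The other cut must contain one of $13,24$ and one of $14,23$. After relabeling, it contains $13$ and $14$. It is then $\{13,14\}$, or $\{13,14,k3,k4\}$ with $k\ne2$. But a path from $1$ to $2$ within their side of the square, followed by the menu $23$, joins $1$ to $3$ and avoids that cut. This is a contradiction.

*Step 7: Ties against cut walls.* Suppose a tie wall $v_1=v_2$ outside the bundles is not orthogonal to a cut wall. Then $1$ and $2$ lie on opposite sides of the cut.

Only binary menus cross. A larger menu containing $1$ or $2$ would either cross itself or have a crossing image under (F1). So all active menus containing $1$ or $2$ are binary. Let $R$ be the common set of their other neighbors. Each $k\in R$ gives a crossing menu, $k1$ or $k2$. Also $|R|\ge2$, since otherwise the block is a triangle.

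For a gap wall only two menus cross. Then $|R|=2$ and $12$ is inactive, so $1$ and $2$ lie in a bundle, a contradiction.

For a proper square, each side is connected and has at least two members. So $1$ has a neighbor $a$ on its side, and $2$ has a neighbor $b$ on its side. The menus $2a$ and $1b$ cross, so the pairs of the square are $\{1,a\}$ and $\{2,b\}$, and $R=\{a,b\}$. Since neither $a$ nor $b$ is a cut vertex, there are no further alternatives. The block is the complete graph on four alternatives, again a contradiction. This proves Part A.

*Step 8: Realization.* By Step 1, joining blocks of size at least three at a common alternative multiplies their arrangements. A single menu of size $n+1\ge3$ gives $\mathsf A_n$, and Step 3 gives $\mathsf G_2$ and $\mathsf N$.

For $\mathsf B_n$, $n\ge1$, which includes $\mathsf A_1=\mathsf B_1$, take alternatives $a,b,h,1,\dots,n$. Give equal probabilities to $\{a,b,h\}$, $ah$, and all the menus $ia$ and $ib$. By (F1) no tie wall involves $a$, $b$ or $h$. These three stay connected whichever binary menus are deleted. Theorem 2 then gives exactly the walls $\xi_i=0$ and $\xi_i=\pm\xi_j$, with $\xi_i=v_i-(v_a+v_b)/2$. ∎

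**Proof of Corollary 2.**

**A.** By Theorem 1C we count the regions of the wall arrangement. Put $b_n=2^nn!$. A factor of rank $n$ has at most $b_n$ regions, except that $\mathsf G_2$ has $\frac32b_2$. For $n\ge3$ only $\mathsf B_n$ attains $b_n$.

We have $b_{n+n'}=\binom{n+n'}{n}b_nb_{n'}$. The binomial coefficient is at least $2$, and it is at least $3>(3/2)^2$ when one of the ranks is $2$. By induction, a product of two or more factors with total rank $n$ has fewer than $b_n$ regions. The total rank is at most $J-1$. This gives the bound for $J\ge4$, with equality only for $\mathsf B_{J-1}$, and the maximum $12$ for $J=3$.

In the proof of Theorem 3, a factor $\mathsf B_n$ with $n\ge3$ has three possible sources: $n$ bridges, a bundle, or an equally weighted four-cycle or complete graph on four alternatives. A bundle has $n\le J-2$. The other sources give the stated equality cases.

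**B.** By Theorem 2A, the ranking is recoverable exactly when all ties are walls. Suppose they are, and that there is a further wall.

If there are several blocks, take neighbors of a cut vertex in two different blocks. Their tie is a wall, so both blocks are bridges by Step 1 above. The menus therefore form a tree. A wall involves at most two bridges, so the tree has no path of three menus and is a star.

If there is one block, (F1) makes $\mathcal A$ invariant under all permutations. A gap or square wall needs a cut crossed only by two binary menus or by the four menus of a square. So all active menus are binary, and they form the complete graph with $J=3$ or $J=4$. Step 3 gives the stated conditions on the probabilities.

Conversely, a star gives $\mathsf B_{J-1}$, and the other listed structures give $\mathsf B_2$, $\mathsf G_2$, $\mathsf N$ or $\mathsf B_3$. Each of these contains all ties and a further wall. ∎
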